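# Overlap and Self-Correction in Single-Index Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual bandits in which each arm has its own affine index and all arms share an unknown increasing link. For two arms with unit-norm indices and standard Gaussian contexts, Arya and Ong (2026) obtain $O(d\log n)$ expected regret. Their result needs a smooth link, a positive *decision stability coefficient*, and tuning to the instance. We introduce *Residual Boundary Learning* (RBL), an efficient procedure with no tuning parameters, and prove that its expected regret is $O(d\log(1+n/d))$ at every horizon, with no stability condition. The guarantee covers any fixed number of arms, unknown intercepts and index norms, unknown context laws comparable to a log-concave law, and discontinuous links. The main structural requirements are that the slopes have distinct directions and that each arm is sometimes optimal. The rate is minimax optimal in $d$ and $n$. If two slope directions coincide, worst-case regret of order $n^{1/3}$ is unavoidable.

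## 1 Introduction

When rewards follow a known parametric model and contexts are sufficiently spread out, a contextual bandit can be solved with logarithmic regret (Goldenshluger and Zeevi, 2013; Bastani et al., 2021). When every arm has its own unknown link, the regret is typically polynomial (Ma and Cai, 2026). The shared-link model lies between these cases. Its reward functions are nonparametric, but its decision boundaries are hyperplanes.

Arya and Ong (2026) showed that logarithmic regret is possible in this model. Their Natural Boundary Learning (NBL) algorithm updates one boundary through a Gaussian Stein contrast. Its guarantee requires a coefficient $\lambda_\star$, determined by the link and the arm separation, to be positive. When $\lambda_\star<0$, the optimal boundary is an unstable equilibrium of their update. They leave open the extension to other context laws, to more arms, and to adaptive initialization.

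We address these three questions and remove the stability condition. The method compares observations that have nearly the same *fitted* index, whether or not they come from the same arm. Within such a group, reward and true index have nonnegative covariance, whatever the allocation rule and the curvature of the link. An update along this covariance therefore cannot move away from the truth, apart from small errors. It contracts when the index ranges of the arms overlap.

The paper makes three contributions. First, we prove that greedy allocation creates the required overlap. Second, we build a procedure that sets its own amount of exploration and has $O(d\log(1+n/d))$ regret (Theorem 12). Third, we give lower bounds showing that the rate is optimal and that distinct slope directions are needed. The table compares the two guarantees.

| | NBL (Arya and Ong, 2026) | RBL (Theorem 12) |
|---|---|---|
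| Stability | $\lambda_\star>0$ | not required |
| Arms | two | any fixed $K$, each sometimes optimal |
| Indices | distinct unit vectors | affine, with distinct slope directions |
| Contexts | $N(0,I_d)$ | unknown, comparable to log-concave |
| Link | $C^2$, with growth bounds | may jump (Assumption 3) |
| Tuning | depends on the instance and $n$ | none |
| Regret | $O(d\log n)$ | $O(d\log(1+n/d))$ |

**Notation.** We write $\|\cdot\|$ for Euclidean norms, $\|\cdot\|_{L^p}$ for moment norms, and $z_+=\max\{z,0\}$. For a unit vector $v$, $P_v^\perp$ projects onto $v^\perp$. Let $\operatorname{dir}(w)=w/\|w\|$, with $\operatorname{dir}(0)$ a fixed unit vector. For every unit vector $u$,
$$\|\operatorname{dir}(w)-u\|\le 2\|w-u\|.\tag{1}$$

## 2 Setup and Related Work

There are $K\ge2$ arms. In round $t$ the learner sees $X_t\in\mathbb R^d$, chooses $A_t\in\{1,\dots,K\}$, and receives $Y_t=Y_{t,A_t}$. Let $\mathcal H_t$ be the history through round $t$. The mean reward of arm $a$ is
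$$m_a(x)=g(\alpha_a+\beta_a^\top x),$$
where $g$, the intercepts $\alpha_a$ and the slopes $\beta_a$ are unknown. The regret is
$$R_n=\sum_{t=1}^n\Big\{\max_a m_a(X_t)-m_{A_t}(X_t)\Big\}.$$

We encode all decision boundaries in one vector. Let $\mathcal V$ be the space of $K$-tuples $v=(v_1,\dots,v_K)$ of affine functions on $\mathbb R^d$ with $\sum_av_a(0)=0$. Give it the norm
$$\|v\|^2=\sum_a\{v_a(0)^2+\|\nabla v_a\|^2\}.$$
Let $\mathbb S$ be its unit sphere and put $D=K(d+1)$. Absorbing a common shift and a positive scale into $g$, we may write
$$m_a(x)=g(v_a^\star(x)),\qquad v^\star\in\mathbb S.$$
Define $\Phi(x,a)\in\mathcal V$ by $\langle v,\Phi(x,a)\rangle=v_a(x)$. Then $\|\Phi(x,a)\|^2\le1+\|x\|^2$.

The *greedy rule for* $v\in\mathbb S$ plays the smallest $a$ maximizing $v_a(x)$. The set $\mathcal C_a(v)$ on which it plays $a$ is convex. The *uniform rule* draws the arm uniformly with fresh randomness. A *rule* always means one of these two kinds, and under a given rule we write $\Phi=\Phi(X,A)$.

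**Related work.** To our knowledge, Arya and Ong (2026) give the only previous logarithmic bound for this model. For a single shared index and candidate features of known density, Kang et al. (2026) and Liu et al. (2026) obtain $\widetilde O(\sqrt n)$ regret with monotone links. Dey et al. (2026) obtain $\widetilde O(n^{2/3})$ without monotonicity. For arm-specific links of smoothness $s$ and margin exponent one, the bound of Ma and Cai (2026) is $\widetilde O(n^{1/(2s+1)})$ in fixed dimension.

Several of our ingredients are borrowed.

- The first contrast below is the Isotron update, and the use of $g^{-1}$ in its analysis follows Kalai and Sastry (2009) and Kakade et al. (2011).
- The second contrast is related to differencing (Yatchew, 1997), rank estimation (Cavanagh and Sherman, 1998) and score estimation (Balabdaoui et al., 2019).
- The tangent update, the stopped recursion and the quadratic conversion of error into regret follow Arya and Ong (2026).
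- Exploration triggered by a diagnostic appears in the Greedy-First algorithm of Bastani et al. (2021).
- Horizon-dependent step sizes that adapt to unknown curvature are studied by Ge et al. (2019).

## 3 Overlap Identification of the Decision Direction

Stein identities require a known density. We use a shape condition instead.

**Assumption 1 (Contexts).** The $X_t$ are i.i.d., and $X_t$ is independent of $\mathcal H_{t-1}$. For some $\kappa\ge1$, the projection of $X_t$ onto each subspace of dimension $\min\{d,3K\}$ has a density $p$ with $q/\kappa\le p\le\kappa q$. Here $q$ is a log-concave density, which may depend on the subspace, with mean of norm at most $\kappa$ and covariance eigenvalues in $[1/\kappa,\kappa]$.

Every isotropic log-concave law qualifies with $\kappa=1$. The density $p$ need not be smooth, symmetric or unimodal. For $v\in\mathbb S$ define
$$\sigma(v)=\min_{a\ne b}\{\|\nabla v_a\|\|\nabla v_b\|-\nabla v_a^\top\nabla v_b\},\qquad
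\omega(v)=\min\Big\{\sigma(v),\ \min_a\mathbb P(X\in\mathcal C_a(v))\Big\}.$$

**Assumption 2 (Distinct, active arms).** We have $\omega^\star:=\omega(v^\star)>0$. Equivalently, the slopes are nonzero with distinct directions, and each arm is optimal with positive probability.

**Assumption 3 (Common link).** The link $g:\mathbb R\to[-B,B]$ is strictly increasing. If two slopes point in exactly opposite directions, the two indices take a single value $y_0$ on the hyperplane where they agree. For each such pair, $|g(y)-g(y_0)|\le L|y-y_0|$ for all $y$.

Without opposite slopes, the link need not even be continuous. Strict monotonicity gives
$$\psi(R,\delta):=\inf_{|y|\le R}\{g(y+\delta)-g(y)\}>0\qquad(R,\delta>0).$$
Unless stated otherwise, positive constants and thresholds depend only on $K,\kappa,B$, on positive lower bounds for $\omega^\star$ and $\psi$, and on their displayed arguments. They never depend on $d$ or $n$. The constants $c,C$ may change between lines.

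**Proposition 4 (Overlap).** For every $\omega_0>0$ there is $c_0=c_0(\omega_0)\in(0,1]$ with the following property. Let $u,w\in\mathbb S$ be orthogonal, with $\omega(u)\ge\omega_0$. Let the rule be uniform, or greedy for a vector within $c_0$ of $u$. Then there are $z,\zeta\in[-1/c_0,1/c_0]$ such that both measures
$$\mathbb P\big(\langle u,\Phi\rangle\in\cdot\,,\ \langle w,\Phi\rangle\ge\zeta+c_0\big),\qquad
\mathbb P\big(\langle u,\Phi\rangle\in\cdot\,,\ \langle w,\Phi\rangle\le\zeta-c_0\big)$$
have density at least $c_0$ on $[z-c_0,z+c_0]$.

Thus every tangent perturbation of $u$ separates some observations that $u$ scores equally. This includes perturbations that only shift or rescale one arm's index. Those cannot be detected from that arm's data alone, and this is where the shared link is essential.

## 4 Residual Boundary Learning (RBL)

We keep the reward conditions of Arya and Ong (2026), which allow dependent noise.

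**Assumption 5 (Rewards).** For all $t$ and $a$, $|Y_{t,a}|\le B$ and $\mathbb E[Y_{t,a}\mid X_t,\mathcal H_{t-1}]=m_a(X_t)$.

**Residual contrasts.** Take a batch of $m$ consecutive observations $(\Phi_i,Y_i)$ under one rule, and a vector $v\in\mathbb S$ fixed before the batch. With scores $S_i=\langle v,\Phi_i\rangle$, define
$$G(v)=\frac1m\sum_{i=1}^m(Y_i-\widehat Y_i)\Phi_i.$$
In the *isotonic contrast* $G^{\rm iso}$, $\widehat Y$ is the least-squares fit of $Y$ by a nondecreasing function of $S$. In the *binned contrast* $G^{\rm bin}$, $\widehat Y_i$ is the average reward of the observations whose scores share the bin $[lh,(l+1)h)$, $l\in\mathbb Z$, with $S_i$.

**Passes.** A pass consists of $N\ge D$ rounds under one rule. Set
$$\rho=\frac ND,\quad m=\lfloor\rho^{3/5}\rfloor,\quad J=\Big\lfloor\frac Nm\Big\rfloor,\quad h=\rho^{-1/2},\quad \tau=\rho^{1/20},\quad \eta_j=\frac{J}{(j+J/\tau)^2}.$$
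The first $Jm$ rounds form $J$ batches. The pass starts from some $w_0\in\mathbb S$, and update $j$ uses batch $j$.

- An *isotonic pass* sets $\hat w_{j-1}=\operatorname{dir}(w_{j-1})$ and $w_j=w_{j-1}+\eta_jG^{\rm iso}(\hat w_{j-1})$. Its output is $\bar w=\operatorname{dir}(\sum_j\eta_j\hat w_{j-1})$. Its *excursion* is $\chi=\max_j\|w_j-w_0\|$.
- A *binned pass* sets $w_j=\operatorname{dir}\big(w_{j-1}+\eta_jP^\perp_{w_{j-1}}G^{\rm bin}(w_{j-1})\big)$. Its output is $w_J$.

> **Algorithm 1: Residual Boundary Learning**
>
> Choose any $v^{(0)}\in\mathbb S$. For $k=0,1,\dots$, put $N_k=2^kD$ and run four stages.
>
> **I.** Play greedily for $v^{(k)}$ for $N_k$ rounds, running an isotonic pass from $v^{(k)}$. Record its excursion $\chi_k$. Let $\hat\omega_k$ be the minimum of $\sigma(v^{(k)})$ and the $K$ relative frequencies of the arms in this stage.
>
> **II.** Play uniformly for
> $$M_k=\min\big\{N_k,\ \lceil D(1/\hat\omega_k+2^{k/20}\chi_k^2)\rceil\big\}$$
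> rounds, with $1/0=\infty$. Run an isotonic pass from $v^{(k)}$ and call its output $v'$.
>
> **III.** Play greedily for $v^{(k)}$ for $N_k$ rounds. Run an isotonic pass from $v'$ and call its output $v''$.
>
> **IV.** Play greedily for $v^{(k)}$ for $N_k$ rounds. Run a binned pass from $v''$ and call its output $v^{(k+1)}$.

The only inputs are $K$ and $d$. Since $\hat\omega_k\le1$, we have $M_k\ge D$. Using sorting and the pool-adjacent-violators algorithm, the amortized cost is $O(Kd+\log n)$ arithmetic operations per round.

## 5 Geometry of the Residual Contrasts

Fix a rule and $v\in\mathbb S$. Write $S=\langle v,\Phi\rangle$ and $T=\langle v^\star,\Phi\rangle$. We measure how much $S$ misorders $T$ by
$$\Lambda(v)=\sup_{s,t\in\mathbb R,\ 0<\delta\le1}\delta\,\psi(|t|+1,\delta/2)\,\min\{\mathbb P(S<s,\,T\ge t+\delta),\ \mathbb P(S>s,\,T\le t-\delta)\}.$$
All statements about a batch or a pass are conditional on the history at its start.

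**Proposition 6 (Global drift).**

(a) Under every rule, $\langle G^{\rm iso}(v),v\rangle\le0$ and
$$\big\|(\Lambda(v)-\langle G^{\rm iso}(v),v^\star\rangle)_+\big\|_{L^{20}}\le Cm^{-1/5}.$$

(b) Let $\|v-v^\star\|\ge r$, where $r\in(0,1]$. Suppose some $u\in\{v,v^\star\}$ has $\omega(u)\ge\omega_0$, and the rule is uniform or greedy for a vector within $c_0(\omega_0)$ of $u$. Then $\Lambda(v)\ge\lambda(\omega_0,r)>0$.

This drift locates $v^\star$ from any starting point, but our bound on its error is too large for a parametric rate. The binned contrast supplies that rate.

Fix a constant $r_0\le c_0(\omega^\star/2)/2$ such that $\omega\ge\omega^\star/2$ within distance $r_0$ of $v^\star$. This is possible by (A.5) below. Call a rule *near-optimal* if it is greedy for a vector within $r_0$ of $v^\star$.

**Proposition 7 (Local drift).**

(a) Under every rule,
$$\big\|(-\langle G^{\rm bin}(v),P_v^\perp v^\star\rangle)_+\big\|_{L^{20}}\le C(m^{-1/2}+h).$$

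(b) Let the rule be near-optimal and $\epsilon=\|v-v^\star\|\le r_0$. If $h$ and $1/(mh)$ are below a sufficiently small constant, then for a constant $\lambda\in(0,1]$,
$$\langle\mathbb EG^{\rm bin}(v),P_v^\perp v^\star\rangle\ge\lambda\epsilon^2-Ch^2,\qquad
\mathbb E\|G^{\rm bin}(v)\|^2\le C\{D/m+(\epsilon+h)^{3/2}\}.$$

Part (b) takes the place of the assumption $\lambda_\star>0$. It holds for every admissible link.

## 6 Regret Guarantees

**Convergence within a pass.** Neither kind of pass loses much accuracy under an uninformative rule, and both make progress under an informative one.

**Lemma 8 (Isotonic pass).** Let $\epsilon=\|w_0-v^\star\|$. There is a random variable $Z\ge0$ with $\|Z\|_{L^{20}}\le C/\tau$ such that the following hold for $r\in(0,1]$ and $\omega_0>0$.

(a) Under every rule, $\|\bar w-v^\star\|\le4(\epsilon+\sqrt Z)$ and $\chi\le2\epsilon+\sqrt Z$.

(b) If the rule is uniform or near-optimal and $\rho\ge\rho(r)$, then $Z\le1$ implies $\|\bar w-v^\star\|\le r$.

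(c) Suppose the rule is greedy for $w_0$, with $\omega(w_0)\ge\omega_0$ and $\epsilon\ge r$. If $\rho\ge\rho(\omega_0,r)$, then $Z\le1$ implies $\chi\ge c(\omega_0,r)$.

**Lemma 9 (Binned pass).** There is a random variable $Z'\ge0$ with $\|Z'\|_{L^{20}}\le C/\tau$ such that the following hold.

(a) Under every rule, $\|w_j-v^\star\|^2\le\|w_0-v^\star\|^2+Z'$ for all $j$.

(b) If the rule is near-optimal and $\|w_0-v^\star\|\le r_0/2$, then $\mathbb E\|w_J-v^\star\|^2\le C/\rho$.

**Self-correction.** A poor estimate either has small $\omega$ or produces a large excursion. In both cases Stage II is long enough to repair it with constant probability, and Stages III and IV preserve the repair. An estimate at the parametric rate triggers only $O(D)$ exploratory rounds on average.

**Proposition 10 (Estimation rate and exploration cost).** For all $k\ge0$,
$$\mathbb E\|v^{(k)}-v^\star\|^2\le C2^{-k},\qquad \mathbb EM_k\le CD.$$

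**From boundary error to regret.** Averaging over the context smooths the link, so the regret is quadratic in the error even when $g$ has jumps.

**Lemma 11 (Regret of a greedy round).** One round of the greedy rule for $v$ has expected regret at most $C_{\rm gap}\|v-v^\star\|^2$. The constant $C_{\rm gap}$ depends only on $K,\kappa,B,L$ and the Gram matrix of the slopes $\nabla v_a^\star$.

**Theorem 12 (Regret of RBL).** Under Assumptions 1, 2, 3 and 5, Algorithm 1 satisfies
$$\mathbb E[R_n]\le C(1+C_{\rm gap})\,d\log\Big(1+\frac nd\Big)\qquad\text{for every }n\ge1.$$
The constants do not depend on $d$, $n$ or $v^{(0)}$.

This covers every instance in the main theorem of Arya and Ong (2026), and also those with $\lambda_\star\le0$. Indeed, their model has $K=2$, $\kappa=1$ and
$$\omega^\star=\min\{1/2,\ \|\beta_+-\beta_-\|^2/4\}>0.$$
Their link is bounded because their rewards are, and a bounded differentiable link meets the pointwise condition in Assumption 3.

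**Optimality.** Part (a) below uses the van Trees argument familiar from linear bandits (Goldenshluger and Zeevi, 2013; He et al., 2022). We include it to confirm the rate within the present model.

**Proposition 13 (Lower bounds).** There is a universal $c>0$ such that the following hold for every policy and every $n\ge1$, with two arms and Bernoulli rewards.

(a) Let $d\ge2$, $X_t\sim N(0,I_d)$, and let the link be logistic. For some unit vector $u$, the instance with indices $\pm u^\top x$ has $\mathbb ER_n\ge cd\log(1+n/d)$.

(b) Some instance with $d=1$ and two positive slopes has $\mathbb ER_n\ge cn^{1/3}$. It satisfies Assumptions 1, 3 and 5 with universal $\kappa$, $B$ and lower bound for $\psi$. Each of its arms is optimal with probability at least $1/4$.

The constants of Theorem 12 are the same for all instances in (a), so its dependence on $d$ and $n$ is minimax optimal. By (b), no policy has such a uniform logarithmic guarantee once slope directions may coincide.

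## 7 Conclusion

Logarithmic regret with a shared unknown link does not require decision stability, Gaussian contexts, two arms, normalized indices or tuning. It follows from monotonicity and from the overlap of index ranges across decision boundaries.

Two limitations remain. Proposition 4 is proved by compactness, so the dependence on $K$ and $\omega^\star$ is not explicit. Arms that are never optimal are not covered.

# Appendix

## A Context geometry and identification

### A.1 Consequences of log-concavity

We use two published facts. First, log-concavity of measures is preserved by affine maps, restriction to convex sets and weak limits, and a log-concave measure has convex support (Prékopa, 1973; Borell, 1974). Second, an isotropic log-concave density on $\mathbb R^k$ is at most $C_ke^{-c_k\|x\|}$, with constants depending only on $k$ (Kim and Samworth, 2016, Theorem 2).

Hence the densities in Assumption 1, and their marginals, satisfy
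$$p(x),\,q(x)\le Ce^{-c\|x\|}.\tag{A.1}$$
Under any rule and for $u\in\mathbb S$, Minkowski's inequality then gives
$$\|\langle u,\Phi\rangle\|_{L^{40}}\le C,\qquad \big\|\,\|\Phi\|^2\big\|_{L^{20}}\le CD.\tag{A.2}$$

Let $f,f_1,f_2,\xi$ be affine functions, evaluated at $X$, with $\xi(0)^2+\|\nabla\xi\|^2\le\epsilon^2$. Suppose $\nabla f\neq0$ and the slopes of $f_1,f_2$ have a nonsingular Gram matrix $\Sigma$. For $h\ge0$ and $i\in\{0,1\}$,
$$\mathbb E\big[|\xi|^i\,\mathbf 1\{|f|\le|\xi|+h\}\big]\le C\epsilon^i(\epsilon+h)/\|\nabla f\|,\tag{A.3}$$
$$\mathbb P(|f_1|\le|\xi|,\ |f_2|\le|\xi|)\le C\epsilon^2/\sqrt{\det\Sigma}.\tag{A.4}$$
To see this, project onto the span of the slopes involved, which has dimension at most three. On the shell $l-1\le\|x\|<l$ we have $|\xi|\le2l\epsilon$. The two events meet this shell in volume at most $Cl^3(\epsilon+h)/\|\nabla f\|$ and $Cl^3\epsilon^2/\sqrt{\det\Sigma}$, respectively. Sum over $l$ using (A.1).

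For $u\in\mathbb S$ and $a\ne b$ we have $\|\nabla u_a\|\ge\sigma(u)/2$ and $\|\nabla u_a-\nabla u_b\|^2\ge2\sigma(u)$. If $u$ selects $a$ and $u'$ selects $b\ne a$ at some context, then at that context
$$0\le u_a-u_b\le(u-u')_a-(u-u')_b.$$
By (A.3), the two rules disagree with probability at most $C\|u-u'\|/\sqrt{\sigma(u)}$. Since $\sigma$ is Lipschitz on $\mathbb S$, there is $c(\omega_0)>0$ such that
$$\omega(u)\ge\omega_0,\quad\|u'-u\|\le c(\omega_0)\quad\Longrightarrow\quad\omega(u')\ge\omega_0/2.\tag{A.5}$$

Finally, let $\nu$ be the Stieltjes measure of $g$. It has mass at most $2B$, and $g(y')-g(y)\le\nu([y,y'])$ for $y\le y'$.

### A.2 Proof of Proposition 4

**Step 1: A limiting instance.** Suppose that for every $j$ the claim fails with $c_0=1/j$, for some context law, vectors $u^j,w^j$ and rule. Let $\tilde u^j$ be the vector defining the rule if it is greedy, and let $\tilde u^j=u^j$ otherwise.

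The slopes of $u^j,\tilde u^j,w^j$ span at most $3K$ dimensions. After projecting and passing to a subsequence, the contexts lie in a fixed $\mathbb R^k$, with densities $p_j,q_j$ as in Assumption 1. By (A.1), along a further subsequence $q_j$ converges weakly to an absolutely continuous log-concave law $Q$. We may also assume $u^j,\tilde u^j\to u$ and $w^j\to w$. Then $u,w$ are orthogonal unit vectors and $\sigma(u)\ge\omega_0$.

Let $\Omega$ be the interior of the support of $Q$, an open convex set of full measure. Put
$$O_a=\{x\in\Omega:u_a(x)>u_b(x)\text{ for all }b\ne a\}.$$
The portmanteau theorem gives $Q(u_a\ge u_b\text{ for all }b)\ge\omega_0/\kappa$. Ties have measure zero, so every $O_a$ is nonempty. Thus $I_a=u_a(O_a)$ is a nonempty open interval.

**Step 2: The intervals form a connected family.** Three of the functions $u_a$ cannot agree on a hyperplane. If they did, one would be a convex combination of the other two, and its set $O_a$ would be empty. Triple ties therefore lie in finitely many affine subspaces of codimension at least two.

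Removing these subspaces from $\Omega$ leaves a connected set. The closed decision regions of $u$ cover this set, and each of them meets it. Hence we obtain a connected graph on the arms by joining $a$ and $b$ whenever they are the only maximizers at some $x_0\in\Omega$.

For such a pair let $e=\operatorname{dir}(\nabla u_a)-\operatorname{dir}(\nabla u_b)$. The directions are distinct, so $\nabla u_a^\top e>0>\nabla u_b^\top e$. For small $t>0$, it follows that $x_0+te\in O_a$ and $x_0-te\in O_b$. Along both rays the selected index increases from the common value $u_a(x_0)=u_b(x_0)$. Thus $I_a\cap I_b\ne\emptyset$.

**Step 3: Two points with equal scores.** We claim that there are $x\in O_a$ and $x'\in O_b$, possibly with $a=b$, such that
$$u_a(x)=u_b(x')=:z,\qquad w_a(x)<w_b(x').$$
Suppose not. Then $w_a$ is a function of $u_a$ on the open set $O_a$, so $w_a=f_a\circ u_a$ with $f_a$ affine. Moreover, $f_a=f_b$ whenever the open intervals $I_a$ and $I_b$ meet. By Step 2, all the $f_a$ coincide. The intercepts of $u$ and of $w$ each sum to zero, so $w$ is a multiple of $u$. This contradicts orthogonality.

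**Step 4: Return to the sequence.** Let $\zeta$ be the midpoint of $w_a(x)$ and $w_b(x')$. Choose $\gamma>0$ and a ball $U$ around $x$, with closure in $O_a$, on which $w_a<\zeta-2\gamma$. For large $j$, we have $w_a^j\le\zeta-\gamma$ on $U$, and the rule selects $a$ at each point of $U$ with probability at least $1/K$.

The image of $q_j\mathbf 1_U$ under $u_a^j$ has a log-concave density. For small $\delta>0$, both sets $U\cap\{\delta<\pm(u_a-z)<2\delta\}$ contain closed balls of positive $Q$-measure. So, uniformly in large $j$, the image assigns mass bounded away from zero to each of $[z-2\delta,z-\delta]$ and $[z+\delta,z+2\delta]$.

A log-concave function between two points is at least the smaller of its values at those points. The image density is therefore bounded away from zero on $[z-\delta,z+\delta]$, uniformly in large $j$. The same argument applies at $x'$. Since $p_j\ge q_j/\kappa$, the conclusion holds with $c_0=1/j$ for large $j$, a contradiction. ∎

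## B Proofs for the residual contrasts

Write $T_i=\langle v^\star,\Phi_i\rangle$, $\mu_i=g(T_i)$ and $\varepsilon_i=Y_i-\mu_i$. Within a batch the $\Phi_i$ are i.i.d., and later ones are independent of the history before them. Hence, conditionally on *all* the $\Phi_i$, the $\varepsilon_i$ are martingale differences bounded by $2B$. We may therefore apply Azuma's inequality with weights that depend on $\Phi_1,\dots,\Phi_m$.

### B.1 Proof of Proposition 6

**(a)** Isotonic regression is the projection onto a closed convex cone containing $(S_i)_i$. This gives $\langle G^{\rm iso},v\rangle\le0$. Let $\hat\mu$ be the isotonic fit of $\mu$. Then
$$\langle G^{\rm iso},v^\star\rangle=\frac1m\sum_i(\mu_i-\hat\mu_i)T_i+\frac1m\sum_i\varepsilon_iT_i-\frac1m\sum_i(\widehat Y_i-\hat\mu_i)T_i.\tag{B.1}$$

The second term has $L^{20}$ norm at most $Cm^{-1/2}$. For the third, put $W=\max_s|\sum_{i:S_i\le s}\varepsilon_i|$. Both fits are monotone in $S$ with values in $[-B,B]$. The variational inequality for projections, followed by summation by parts, gives
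$$\sum_i(\widehat Y_i-\hat\mu_i)^2\le\sum_i\varepsilon_i(\widehat Y_i-\hat\mu_i)\le6BW.$$
Azuma's inequality and a union bound over at most $m$ sets give $\|W\|_{L^{20}}\le C\sqrt{m\log(2m)}$. By Cauchy–Schwarz and (A.2), the third term has $L^{20}$ norm at most $C\{\log(2m)/m\}^{1/4}\le Cm^{-1/5}$.

For the first term let $\widehat T_i=\inf\{y:g(y)\ge\hat\mu_i\}$. This is finite and nondecreasing in $S_i$. The residuals $\mu_i-\hat\mu_i$ sum to zero on each level set of $\hat\mu$. The first term thus equals
$$\frac1m\sum_i(\mu_i-\hat\mu_i)(T_i-\widehat T_i),$$
and every summand is nonnegative.

Fix $s,t,\delta$. By monotonicity, at least one of the following cases holds.

- We have $\widehat T_i\le t$ whenever $S_i<s$. Then each $i$ with $S_i<s$ and $T_i\ge t+\delta$ contributes at least $\delta\{g(t+\delta)-g(t+\delta/2)\}$.
- We have $\widehat T_i>t$ whenever $S_i>s$. Then each $i$ with $S_i>s$ and $T_i\le t-\delta$ contributes at least $\delta\{g(t)-g(t-\delta)\}$.

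Both contributions are at least $\delta\psi(|t|+1,\delta/2)$, a quantity bounded by $2B$. The empirical frequencies of the two events are within $Cm^{-1/2}$ of their probabilities in $L^{20}$. This proves the bound with $\Lambda(v)$ replaced by the expression under its supremum, uniformly in $s,t,\delta$. Monotone convergence along a maximizing sequence completes (a).

**(b)** Write the other member of $\{v,v^\star\}$ as $u\cos\varphi+w\sin\varphi$, where $w\perp u$ is a unit vector and $\varphi\in[0,\pi]$. Take $z,\zeta$ from Proposition 4 and set
$$U=\langle u,\Phi\rangle,\quad\xi=\langle w,\Phi\rangle,\quad V=U\cos\varphi+\xi\sin\varphi,\quad y=z\cos\varphi+\zeta\sin\varphi,\quad\delta=c_0r/8.$$
Each of the events
$$E^+=\{z-2\delta\le U\le z-\delta,\ \xi\ge\zeta+c_0\},\qquad E^-=\{z+\delta\le U\le z+2\delta,\ \xi\le\zeta-c_0\}$$
has probability at least $c_0\delta$.

On $E^+$ we have $V-y\ge c_0\sin\varphi+(U-z)\cos\varphi$. If $\cos\varphi\le0$, this is at least $\delta(\sin\varphi+|\cos\varphi|)\ge\delta$. If $\cos\varphi>0$, then $\sin\varphi\ge r/2$, and it is at least $4\delta-2\delta$. In the same way, $V-y\le-\delta$ on $E^-$.

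Choose $(s,t)=(z,y)$ if $u=v$, and $(s,t)=(y,z)$ if $u=v^\star$. In both cases
$$\Lambda(v)\ge c_0\delta^2\,\psi(2/c_0+1,\delta/2).\qquad∎$$

### B.2 Proof of Proposition 7

Write $G=G^{\rm bin}(v)$, and let bars denote averages within bins. Then
$$mG=F+\sum_i\varepsilon_i(\Phi_i-\bar\Phi_i),\qquad F=\sum_i\mu_i(\Phi_i-\bar\Phi_i).\tag{B.2}$$

**(a)** We have $|\langle G,v\rangle|=|m^{-1}\sum_iY_i(S_i-\bar S_i)|\le Bh$. Also $\langle F,v^\star\rangle\ge0$, since $g(T_i)$ and $T_i$ have nonnegative sample covariance in each bin. The remaining term $m^{-1}\sum_i\varepsilon_i(T_i-\bar T_i)$ has $L^{20}$ norm at most $Cm^{-1/2}$. The claim follows from $P_v^\perp v^\star=v^\star-\langle v,v^\star\rangle v$.

**(b) Step 1: The mean.** For a bin $I=[s_I,s_I+h)$, let $\pi_I=\mathbb P(S\in I)$ and let $n_I$ be its sample count. Conditioning on the bin labels gives
$$\mathbb EG=\sum_I\gamma_I\operatorname{Cov}(g(T),\Phi\mid S\in I),\qquad
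\gamma_I=\frac{\mathbb E(n_I-1)_+}{m}\in[(\pi_I-1/m)_+,\ \pi_I].\tag{B.3}$$

**Step 2: The component along $v^\star$.** Every bin contributes a nonnegative amount to $\langle\mathbb EG,v^\star\rangle$. Write $v^\star=v\cos\varphi+w\sin\varphi$ with $w\perp v$ a unit vector. Since $\epsilon\le1/2$, we have $\cos\varphi\ge1/2$ and $\sin\varphi\ge\epsilon/2$.

By the choice of $r_0$, Proposition 4 applies with $u=v$ and $c_0=c_0(\omega^\star/2)$. Let $\ell=c_0\sin\varphi$, and suppose first that $\ell\ge h$.

The interval $[z-c_0,z+c_0]$ contains $H\ge c_0/h$ consecutive bins $I_1,\dots,I_H$. For these bins, Proposition 4 and (A.3) give $2c_0h\le\pi_{I_i}\le Ch$. As $mh$ is large, $\gamma_{I_i}\ge\pi_{I_i}/2$. For all $i\ge1$ put
$$y_i=\{s_{I_1}+(i-1)h\}\cos\varphi+\zeta\sin\varphi.$$
Proposition 4 and $\ell\ge h$ imply, for $i\le H$,
$$\mathbb P(S\in I_i,\ T\ge y_i+\ell)\ge c_0h,\qquad \mathbb P(S\in I_i,\ T\le y_i)\ge c_0h.$$
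For an independent copy $T'$ of $T$ we have $\operatorname{Cov}(g(T),T)=\frac12\mathbb E[\{g(T)-g(T')\}(T-T')]$. Applied within $I_i$, this yields
$$\gamma_{I_i}\operatorname{Cov}(g(T),T\mid S\in I_i)\ge ch\ell\,\{g(y_i+\ell)-g(y_i)\}.$$

Let $k=\lfloor\ell/h\rfloor\ge\ell/(2h)$, so that $y_i+\ell\ge y_{i+k}$. Telescoping gives
$$\sum_{i=1}^H\{g(y_{i+k})-g(y_i)\}=\sum_{i=1}^k\{g(y_{i+H})-g(y_i)\}\ge k\,\psi(4/c_0,c_0/2).$$
Here we used $y_{i+H}-y_i\ge c_0/2$, and $|y_i|\le4/c_0$ for $i\le k$. Hence $\langle\mathbb EG,v^\star\rangle\ge c\ell^2\ge c\epsilon^2$.

If instead $\ell<h$, then $\epsilon\le2h/c_0$ and nonnegativity suffices. In both cases
$$\langle\mathbb EG,v^\star\rangle\ge c\epsilon^2-Ch^2.\tag{B.4}$$

**Step 3: Upper bounds on the mean.** Let $\Gamma=g(T)-g(s_I)$, where $I$ is the bin containing $S$. By (A.3),
$$\mathbb E|\Gamma|\le\int\sum_a\mathbb P\big(|v_a^\star(X)-y|\le|(v-v^\star)_a(X)|+h\big)\,\nu(dy)\le C(\epsilon+h).$$
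We may replace $g(T)$ by $\Gamma$ in (B.3). This gives
$$|\langle\mathbb EG,v\rangle|\le h\,\mathbb E|\Gamma|\le Ch(\epsilon+h).$$
Together with (B.4) and Young's inequality, it proves the first claim of (b).

For $u\in\mathbb S$, Hölder's inequality, (A.2) and $|\Gamma|\le2B$ also give
$$|\langle\mathbb EG,u\rangle|\le2\|\Gamma\|_{L^{4/3}}\|\langle u,\Phi\rangle\|_{L^4}\le C(\epsilon+h)^{3/4}.$$
Thus $\|\mathbb EG\|^2\le C(\epsilon+h)^{3/2}$.

**Step 4: The variance.** Deleting observation $i$ reduces $F$ by $(\mu_i-\bar\mu_{-i})(\Phi_i-\bar\Phi_i)$, where $\bar\mu_{-i}$ is the average over the other members of its bin. The change is zero if there are no other members. The Efron–Stein inequality gives
$$\mathbb E\|F-\mathbb EF\|^2\le4B^2\,\mathbb E\sum_i\|\Phi_i-\bar\Phi_i\|^2\le4B^2\,\mathbb E\sum_i\|\Phi_i\|^2\le CmD.$$
By orthogonality of martingale differences, the noise term in (B.2) obeys the same bound. So $\mathbb E\|G-\mathbb EG\|^2\le CD/m$. ∎

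## C Proofs for the stochastic analysis and regret

We first record properties of the step sizes. We have $J\ge N/(2m)\ge D\rho^{2/5}/2\ge\tau$. Put $t_j=\sum_{i>j}\eta_i$. Comparison with an integral gives
$$\frac\tau2-1\le t_0\le\tau,\qquad J\eta_j\le(1+t_{j-1})^2,\qquad \eta_j\le\frac{\tau^2}J\le\frac{2\rho^{-3/10}}D.\tag{C.1}$$
In particular,
$$t_0(m^{-1/5}+h)+D\sum_j\eta_j^2\le C(\rho^{-7/100}+\rho^{-1/4})\le C/\tau.\tag{C.2}$$
Both contrasts satisfy $\|G\|\le2Bm^{-1}\sum_i\|\Phi_i\|$, so $\|\,\|G\|^2\|_{L^{20}}\le CD$. Finally, $\tau^{20}=\rho$, so Markov's inequality gives
$$\|Z\|_{L^{20}}\le C/\tau\quad\Longrightarrow\quad\mathbb P(Z>x)\le Cx^{-20}/\rho.\tag{C.3}$$

### C.1 Proof of Lemma 8

Let $G_j$ be the contrast used in update $j$, and define
$$Z=\sum_j\Big[2\eta_j\big(\Lambda(\hat w_{j-1})-\langle G_j,v^\star\rangle\big)_++\eta_j^2\|G_j\|^2\Big].$$
Proposition 6(a), Minkowski's inequality and (C.2) give $\|Z\|_{L^{20}}\le C/\tau$. Since $\langle G_j,w_{j-1}\rangle\le0$, expanding squares shows that for every $j$,
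$$\|w_j-v^\star\|^2+2\sum_{i\le j}\eta_i\Lambda(\hat w_{i-1})\le\epsilon^2+Z.\tag{C.4}$$
When $Z\le1$, the right side is at most $5$.

**(a)** By (C.4), $\|w_j-v^\star\|\le\epsilon+\sqrt Z$, which bounds $\chi$. To bound $\|\bar w-v^\star\|$, apply (1) to each $\hat w_j$ and then to their weighted average.

**(b)** Apply Proposition 6(b) with $u=v^\star$. By (C.4), the indices with $\|\hat w_{j-1}-v^\star\|>r/4$ have total step size at most $5/\{2\lambda(\omega^\star/2,r/4)\}$. By (1),
$$\|\bar w-v^\star\|\le\frac r2+\frac{10}{\lambda(\omega^\star/2,r/4)\,t_0}.$$
This is at most $r$ for large $\rho$.

**(c)** Suppose $\chi$ is below a sufficiently small constant $c(\omega_0,r)$. By (1) and (A.5), every $j$ then satisfies
$$\omega(\hat w_j)\ge\omega_0/2,\qquad \|\hat w_j-w_0\|\le c_0(\omega_0/2),\qquad \|\hat w_j-v^\star\|\ge r/2.$$
Proposition 6(b) with $u=\hat w_j$, together with (C.4), gives $2t_0\lambda(\omega_0/2,r/2)\le5$. This is false for large $\rho$. ∎

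### C.2 Proof of Lemma 9

Let $e_j=\|w_j-v^\star\|^2$. The vector being normalized has norm at least one, so normalization projects it onto the unit ball. Therefore
$$e_j\le e_{j-1}-2\eta_j\langle G_j,P^\perp_{w_{j-1}}v^\star\rangle+\eta_j^2\|G_j\|^2.\tag{C.5}$$

**(a)** Take
$$Z'=\sum_j\Big[2\eta_j\big(-\langle G_j,P^\perp_{w_{j-1}}v^\star\rangle\big)_++\eta_j^2\|G_j\|^2\Big],$$
and apply (C.5), Proposition 7(a) and (C.2).

**(b)** Since $e_J\le4$, we may assume that $\rho$ is large. Proposition 7(b) then applies whenever $e_{j-1}\le r_0^2$. Young's inequality gives
$$C\eta_j(\sqrt{e_{j-1}}+h)^{3/2}\le\lambda(e_{j-1}+h^2)+C'\eta_j^4.$$
Moreover $h^2=1/\rho$, $\eta_j^4\le1/\rho$ and $D/m\le2J/\rho$. Let $a_j=\mathbb E[e_j\mathbf 1\{e_0,\dots,e_j\le r_0^2\}]$. Taking expectations in (C.5) on the event $\{e_0,\dots,e_{j-1}\le r_0^2\}$ yields
$$a_j\le(1-\lambda\eta_j)a_{j-1}+\frac C\rho\,\eta_j(1+J\eta_j).$$
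Iterate this bound, using (C.1) and $t_{j-1}-t_j=\eta_j\le1$:
$$\begin{aligned}
a_J&\le e^{-\lambda t_0}+\frac C\rho\sum_j\eta_j(1+t_{j-1})^2e^{-\lambda t_j}\\
&\le e^{-\lambda(\tau/2-1)}+\frac C\rho\int_0^\infty(2+t)^2e^{-\lambda(t-1)}\,dt\le\frac C\rho.
\end{aligned}$$
By (a), some $e_j$ can exceed $r_0^2$ only if $Z'>3r_0^2/4$. By (C.3), this event contributes at most $C/\rho$ to $\mathbb Ee_J$. ∎

### C.3 Proof of Proposition 10

Let $\epsilon_k=\|v^{(k)}-v^\star\|$. Write $\mathbb P_k,\mathbb E_k$ for conditioning on the history before epoch $k$. Stages I, III and IV have $\rho=2^k$. By Chebyshev's inequality,
$$\mathbb P_k\big(|\hat\omega_k-\omega(v^{(k)})|>x\big)\le\frac{1}{N_kx^2}.\tag{C.6}$$
Since $\epsilon_k\le2$ and $M_k\le2^kD$, it suffices to treat $k\ge k_0$ for a sufficiently large constant $k_0$.

**Step 1: An accurate estimate.** Suppose $\epsilon_k\le r_0$, so that the greedy rule is near-optimal. Whatever $v'$ is, Lemma 8(b) and (C.3) give $\|v''-v^\star\|\le r_0/2$ with probability at least $1-C2^{-k}$. Lemma 9(b) then gives
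$$\mathbb E_k\epsilon_{k+1}^2\le C2^{-k}.\tag{C.7}$$
By (C.6), $\hat\omega_k\ge\omega^\star/4$ except with probability $C/N_k$. By Lemma 8(a), $\mathbb E_k\chi_k^2\le8\epsilon_k^2+C2^{-k/20}$. Hence
$$\mathbb E_kM_k\le C(D+N_k\epsilon_k^2).\tag{C.8}$$
The last bound also holds when $\epsilon_k>r_0$, because $M_k\le N_k$.

**Step 2: An inaccurate estimate.** Suppose $\epsilon_k>r_0$. By Lemma 8(b) and (C.3), there is a constant $\rho_1$ with the following property. On $\{M_k\ge\rho_1D\}$, Stage II gives $\|v'-v^\star\|\le r_0/16$ with conditional probability at least $11/12$.

We claim that $\mathbb P_k(M_k\ge\rho_1D)\ge11/12$ for $k\ge k_0$. We may assume $2^{k_0}\ge\rho_1$. There are two cases.

- If $\omega(v^{(k)})<1/(2\rho_1)$, then (C.6) gives $1/\hat\omega_k\ge\rho_1$ with probability at least $1-C2^{-k}$.
- Otherwise, Lemma 8(c) applies with $\omega_0=1/(2\rho_1)$ and $r=r_0$. It gives $\chi_k\ge c$ with probability at least $1-C2^{-k}$. For large $k$ this implies $2^{k/20}\chi_k^2\ge\rho_1$.

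This proves the claim. Next, on $\{\|v'-v^\star\|\le r_0/16\}$, apply Lemma 8(a) to Stage III and Lemma 9(a) to Stage IV. They give
$$\epsilon_{k+1}\le r_0/4+4\sqrt Z+\sqrt{Z'}.$$
By (C.3), for $k\ge k_0$ the right side exceeds $r_0$ with conditional probability at most $1/12$. Adding the three failure probabilities,
$$\mathbb P_k(\epsilon_{k+1}>r_0)\le1/4.\tag{C.9}$$

**Step 3: Recursion over epochs.** Put $b_k=\mathbb P(\epsilon_k>r_0)$. By (C.7), Markov's inequality and (C.9),
$$b_{k+1}\le C2^{-k}+b_k/4\qquad(k\ge k_0).$$
It follows that $b_k\le C2^{-k}$ for all $k$. Thus $\mathbb E\epsilon_{k+1}^2\le C2^{-k}+4b_k\le C2^{-k}$. Taking expectations in (C.8) gives $\mathbb EM_k\le CD$. ∎

### C.4 Proof of Lemma 11

Let $\epsilon=\|v-v^\star\|$. Suppose that at context $X$ arm $a$ is optimal and $b\ne a$ is selected. Then
$$0\le v_a^\star-v_b^\star\le\xi,\qquad \xi:=(v^\star-v)_a-(v^\star-v)_b,$$
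and the coefficients of $\xi$ have norm at most $2\epsilon$.

If the slopes of $v_a^\star$ and $v_b^\star$ are linearly independent, (A.4) bounds the expected regret from this pair by
$$\int\mathbb P\big(|v_a^\star-y|\le|\xi|,\ |v_b^\star-y|\le|\xi|\big)\,\nu(dy)\le C\epsilon^2/\sqrt{\det\Sigma}.$$

Otherwise the slopes are opposite, by Assumption 2. The value $y_0$ in Assumption 3 then lies between $v_b^\star(X)$ and $v_a^\star(X)$, so the reward gap is at most $L|\xi|$. By (A.3) with $i=1$ and $h=0$, this pair contributes at most $CL\epsilon^2/\|\nabla v_a^\star-\nabla v_b^\star\|$. Summing over ordered pairs proves the lemma. ∎

### C.5 Proof of Theorem 12

By Lemma 11 and Proposition 10, the expected regret of epoch $k$ is at most
$$3N_kC_{\rm gap}\,\mathbb E\epsilon_k^2+2B\,\mathbb EM_k\le C(1+C_{\rm gap})D.$$
At least $(2^k-1)D$ rounds precede epoch $k$. Regret is nonnegative in each round, so we may sum this bound over $0\le k\le\log_2(1+n/D)$. For $n\ge D$ this gives
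$$\mathbb ER_n\le C(1+C_{\rm gap})D\log(1+n/D).$$
For $n<D$, the same bound follows from $R_n\le2Bn\le2BD\log_2(1+n/D)$. Finally, $d\le D\le2Kd$. ∎

## D Proof of Proposition 13

**(a)** Let $u=(\sqrt{1-\|\vartheta\|^2},\vartheta)$ and $a=1/(2\sqrt d)$. Draw the $d-1$ coordinates of $\vartheta$ independently from the density $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$. This density has Fisher information $4\pi^2d$.

Since $\|\partial u/\partial\vartheta_i\|^2\le2$, each round supplies expected Fisher information at most $1/2$ about $\vartheta_i$, whichever arm is played. The van Trees inequality bounds the Bayes squared error below by the reciprocal of the sum of the prior and expected sample informations (Gill and Levit, 1995). Applying it to each coordinate, with the others fixed, gives
$$\mathbb E\operatorname{tr}\operatorname{Cov}(u\mid\mathcal H_{t-1})\ge\frac{d-1}{t-1+4\pi^2d}.$$

Draw $u,u'$ independently from the posterior given $\mathcal H_{t-1}$, and let $\varphi\ge\|u-u'\|$ be their angle. In their common plane, the two optimal rules disagree on wedges of angle $\varphi$. Consider the middle halves of these wedges outside the unit disc. They have probability at least $c\varphi$, and on them both reward gaps, $\tanh(|u^\top x|/2)$ and $\tanh(|u'^\top x|/2)$, are at least $c\varphi$.

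Any action at such a context is wrong for one of $u,u'$. The Bayes regret in round $t$ is therefore at least
$$c\,\mathbb E\|u-u'\|^2=2c\,\mathbb E\operatorname{tr}\operatorname{Cov}(u\mid\mathcal H_{t-1}).$$
Summing over $t\le n$ gives Bayes regret at least $cd\log(1+n/d)$, which proves (a).

**(b)** Let $X_t$ be uniform on $[-1,1]$ and put $\delta=n^{-1/3}/2$. Fix a strictly increasing $g:\mathbb R\to(0,1)$ with $g(y)=1/2+y/8$ on $[-2,2]$. Define
$$\tilde g(y)=\begin{cases}g(y),&y\le0,\\ g(y/2),&0\le y\le2\delta,\\ g(y-\delta),&y\ge2\delta.\end{cases}$$
The first instance has means $g(x)$ and $g(2x)$. The second has means $\tilde g(x)$ and $\tilde g(2x+\delta)$. Their boundaries are at $0$ and $-\delta$, and both meet the stated conditions uniformly in $n$.

All means lie in $[1/4,3/4]$, and corresponding means differ by at most $\delta/8$. They coincide for arm 1 when $x\le0$ and for arm 2 when $x\ge\delta/2$. A round can thus distinguish the instances only if $|X_t|\le\delta/2$ or if it incurs regret at least $\delta/16$ in the first instance. With $\mathbb E$ referring to the first instance, the divergence between the laws of the histories satisfies
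$$\mathrm{KL}\le\delta^2\big(n\delta/2+16\,\mathbb ER_n/\delta\big).$$

If $\mathbb ER_n\ge n\delta^2=n^{1/3}/4$, we are done. Otherwise $\mathrm{KL}\le17n\delta^3\le3$.

On $[-2\delta/3,-\delta/3]$, which has probability $\delta/6$, the instances have different optimal arms and gaps of at least $\delta/48$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$. Apply this to $A_t$ at each such context and each $t\le n$. The two expected regrets then sum to at least
$$n\cdot\frac\delta6\cdot\frac\delta{48}\cdot\frac{e^{-3}}2\ge cn^{1/3}.\qquad∎$$
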